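\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\newcommand{\inj}[1]{\lVert #1\rVert_{\mathrm{inj}}}
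\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Div}{div}

\title{A Majority Rule for Higher-Order Orthogonal Iteration\\ in the Spiked Tensor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We locate the phase transition of higher-order orthogonal iteration (HOOI), initialized with a truncated multilinear SVD, in the order-$d$ spiked tensor model of fixed multilinear rank. At the computational scale, each of the $d$ unfoldings may or may not have an isolated singular value, and HOOI follows the majority. If fewer than half have one, the algorithm loses the signal within three iterations and does not find it again for polynomially many. If more than half have one, then for almost every core it recovers a nonzero part of every singular subspace exactly, including in the modes where the initialization is uninformative. For equal ranks it recovers the whole signal, with an explicit asymptotic error. The proof rests on a decoupling theorem: given the Gram matrices of all its unfoldings, a Gaussian tensor answers adaptive contractions almost as an independent copy would.
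\end{abstract}

\section{Introduction}

Low-multilinear-rank approximations of noisy tensors are usually computed in two stages. A spectral method gives a first estimate of the singular subspace of each mode, and an iterative scheme refines these estimates. In the spiked tensor model, random matrix theory describes the first stage exactly. For the second, the available guarantees are sufficient conditions which ask for a good first estimate in every mode. In this work, we determine when the two stages together succeed.

Section~\ref{sec:problem} presents the problem, Section~\ref{sec:related} reviews related work and Section~\ref{sec:summary} summarizes our results. Notation is collected in Section~\ref{sec:prelim}.

\subsection{Spectral Initialization and Iterative Refinement}\label{sec:problem}

We use the model of \citet{LCC}, at the scale where signal and noise compete:
\begin{equation}\label{eq:model}
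\cT=\cP+\frac{1}{\sqrt N}W\in\R^{n_1\times\dots\times n_d},\qquad
\cP=\sqrt{\sigma_N}\,[\![\cH;X_1,\dots,X_d]\!],\qquad
\sigma_N=\frac{\sqrt{n_1\cdots n_d}}{N}.
\end{equation}
Here $d\ge3$, the entries of $W$ are independent standard Gaussians, and each $n_\ell/N$ has a positive finite limit. The matrix $X_\ell\in\R^{n_\ell\times r_\ell}$ has orthonormal columns. The core $\cH\in\R^{r_1\times\dots\times r_d}$ is fixed and has multilinear rank $(r_1,\dots,r_d)$. The signal-to-noise ratios are the squared singular values of its unfoldings,
\[
\rho^{(\ell)}_q=s_q^2(H^{(\ell)})=s_q^2(P^{(\ell)})/\sigma_N .
\]

The truncated multilinear SVD (MLSVD) returns the matrix $U_\ell^0$ of the $r_\ell$ leading left singular vectors of the unfolding $T^{(\ell)}$. HOOI \citep{DDV} then iterates
\begin{equation}\label{eq:hooi}
U_\ell^{t+1}=\text{the $r_\ell$ leading left singular vectors of } T^{(\ell)}\bigotimes_{j\ne\ell}U_j^t,\qquad \ell\in[d].
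\end{equation}
As in Algorithm~1 of \citet{LCC}, all modes are updated from the same iterate. Performance is measured by the overlap matrices $Z_\ell^t=X_\ell^\top U_\ell^t$, whose singular values are the cosines of the principal angles between the true and estimated subspaces.

\subsection{Related Work}\label{sec:related}

The spiked tensor model is due to \citet{MR}. The sharp transition of an unfolding was found by \citet{BHH} and \citet{Fel}, and recently for symmetric noise by \citet{SMG}. In Model~\eqref{eq:model}, \citet{LCC} prove that a direction with $\rho^{(\ell)}_q>1$ creates an isolated singular value of $T^{(\ell)}$, with squared alignment $1-[\rho^{(\ell)}_q]^{-2}$.

\citet{ZX} show that HOOI attains the minimax rate when \emph{all} the $\rho^{(\ell)}_q$ exceed a large constant. \citet{LRYZ} give perturbation bounds from a warm start, and \citet{XZZ} find the limit law of the error when all the $\rho^{(\ell)}_q$ diverge. Two results reach the sharp scale. In rank one, \citet{FD} prove exact recovery above the unfolding threshold. In general rank, \citet{LCC} give a sufficient condition for exact recovery, and note that it requires $\rho_1^{(\ell)}>1$ in \emph{every} mode. They expect failure below the transition of truncated MLSVD, without proving it. None of these results describes what happens when some unfoldings are above their threshold and others are below.

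The obstacle is that the initialization and the iterations use the same noise. Gaussian conditioning \citep{Bol,BM} gives a precise analysis of tensor power iteration from an \emph{independent} start \citep{HHYC,WZ}, and we use this technique too. For matrices, \citet{MV} extend it to spectral starts by conditioning on the outlying eigenvectors. Here we must also control singular vectors at the edge of the bulk, for $d$ dependent unfoldings at once.

Our thresholds are those of HOOI and are not computational barriers. For rank-one symmetric signals, polynomial-time algorithms of higher cost work at any constant signal-to-noise ratio on this scale \citep{Li,KX}.

\subsection{Summary of Contributions}\label{sec:summary}

Call a mode \emph{informative} if its unfolding has an isolated singular value, and put
\[
A=\{\ell\in[d]:\rho_1^{(\ell)}>1\},\qquad k=|A|.
\]
We assume throughout that no $\rho_1^{(\ell)}$ equals $1$. Our contributions are the following.
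\begin{itemize}
\item If $k<d/2$, HOOI fails for every core. It even discards what truncated MLSVD had found in the informative modes. If $k=d/2$, half of the modes are unaligned at any fixed iteration (Theorem~\ref{thm:main}).
\item If $k>d/2$, HOOI recovers explicit subspaces exactly from the fourth iteration on (Theorem~\ref{thm:main}). For all ranks and almost every core, these are nonzero in every mode. For equal ranks and almost every core, the whole signal is recovered (Theorem~\ref{thm:generic}). Thus $\lfloor d/2\rfloor+1$ isolated singular values suffice, and all other $\rho^{(\ell)}_q$ may be arbitrarily small constants.
\item Under full recovery we obtain the error with its constant. It is of order $\nrm{\cP}_F^{-2}$, whereas the bound of \citet{LCC} is of order $\nrm{\cP}_F^{-1}$.
\item We decouple the Gram matrices of the unfoldings from any adaptive sequence of contractions of low dimension (Theorem~\ref{thm:dec}). This result is not specific to HOOI.
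\end{itemize}

Section~\ref{sec:mlsvd} studies the initialization and its dependence on the noise. Section~\ref{sec:hooi} states and discusses the majority rule, and Section~\ref{sec:end} concludes. Proofs are in the appendices.

\section{Preliminaries on Tensors and Random Matrices}\label{sec:prelim}

\subsection{General Notations}

We write $|\cdot|$ for Euclidean norms, $\nrm{\cdot}$ for the operator norm and $\nrm{\cdot}_F$ for the Frobenius norm of a matrix. Positive constants $c,C$ may change between lines and do not depend on $N$. The symbols $O_P$ and $o_P$ denote tightness and convergence to zero in probability; for matrices they refer to the norm. ``With high probability'' means with probability tending to $1$. We set
\[
D=\prod_\ell n_\ell,\qquad p_\ell=D/n_\ell,\qquad R_\ell=\prod_{j\ne\ell}r_j\ge r_\ell,\qquad \beta=\sqrt{N\sigma_N}=D^{1/4}\asymp N^{d/4}.
\]

\subsection{Tensors and Related Operations}

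The unfolding $Y^{(\ell)}$ of a tensor $Y$ is the matrix whose columns are its mode-$\ell$ fibers. For matrices $B_1,\dots,B_d$, we write $B_{-\ell}=\bigotimes_{j\neq\ell}B_j$ for the Kronecker product, and similarly for subspaces. Model~\eqref{eq:model} means that
\[
\sqrt N\,T^{(\ell)}=\beta X_\ell H^{(\ell)}X_{-\ell}^\top+W^{(\ell)} .
\]
After rotating the columns of each $X_\ell$, we may assume $H^{(\ell)}H^{(\ell)\top}=\Diag(\rho^{(\ell)}_q)$. We denote contractions by $Y(v_1,\dots,v_d)$, and their maximum over unit vectors by $\inj{Y}$. Two parts of the noise play a special role:
\[
G_\ell=W^{(\ell)}W^{(\ell)\top},\qquad F_\ell=W^{(\ell)}X_{-\ell}.
\]
Together with the signal, they determine $T^{(\ell)}T^{(\ell)\top}$ and hence $U^0_\ell$.

\subsection{Tools from Random Matrix Theory and Gaussian Analysis}

\begin{proposition}[Known spectral facts]\label{prop:known}
For an $n\times p$ matrix $Y$, let $\widetilde Y=(YY^\top-pI)/\sqrt{np}$.
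\begin{enumerate}
\item[(a)] \textup{\citep[deterministic equivalent]{LCC}} For $Y=\sqrt NT^{(\ell)}$ and $z\notin\R$, almost surely,
\[
X_\ell^\top(\widetilde Y-z)^{-1}X_\ell\to\Diag\big((\rho^{(\ell)}_q-z-m_{\rm sc}(z))^{-1}\big),
\]
where $m_{\rm sc}$ is the Stieltjes transform of the semicircle law. The measure with transform $(\rho-z-m_{\rm sc}(z))^{-1}$ is supported on $[-2,2]$, except for an atom of mass $1-\rho^{-2}$ at $\rho+\rho^{-1}$ when $\rho>1$.
\item[(b)] \textup{\citep[Theorem 1.1]{Fel}} Let $n\to\infty$ and $n/p\to0$. If $Y$ is a standard Gaussian matrix plus a deterministic matrix of rank at most one and squared norm $(\rho+o(1))\sqrt{np}$, with $0\le\rho<1$, then $\lambda_{\max}(\widetilde Y)\to2$ almost surely.
\end{enumerate}
\end{proposition}

The singular values of an $n\times m$ standard Gaussian matrix, $m\le n$, lie within $\sqrt m+L$ of $\sqrt n$ with probability at least $1-2e^{-L^2/2}$ \citep{DS}. Also $\inj W\le C\sqrt N$ with probability at least $1-e^{-N}$ \citep{TS}. We use both facts freely.

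Finally, a law with density $h$ with respect to the standard Gaussian measure $\gamma$ has relative entropy at most $\frac12\int|\nabla\log h|^2h\,d\gamma$ \citep{Gro}. For any two laws and any event, the data processing inequality gives
\begin{equation}\label{eq:entropy}
P(\cB)\le\frac{\mathrm{KL}(P\,\|\,Q)+\log2}{\log(1/Q(\cB))}.
\end{equation}

\section{Analysis of Truncated MLSVD as an Initialization}\label{sec:mlsvd}

\subsection{Overlaps Below the Spectral Threshold}

A vanishing overlap can still matter, because HOOI multiplies it by the diverging factor $\beta$. We therefore need its exact order.

\begin{theorem}[Initial overlaps]\label{thm:init}
Fix a mode and omit its index. Then:
\begin{enumerate}
\item[(i)] $F^\top F=nI+O_P(\sqrt N)$ and $X^\top F=O_P(1)$;
\item[(ii)] if $\rho_q>1$, there is a random vector $v$ with $|v|\le1$ and $Z^0v=(1-\rho_q^{-2})e_q+o_P(1)$;
\item[(iii)] if $\rho_q<1$, then $|e_q^\top Z^0|=O_P(N^{-1/2})$;
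\item[(iv)] $\nrm{(Z^0)^{-1}}=O_P(\sqrt N)$;
\item[(v)] $\displaystyle\sup_{|v|=1}\frac{|F^\top U^0v|}{1+N^{1/4}|Z^0v|}=O_P(1)$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:init}.\end{proof}

In an uninformative mode, all the cosines are thus of order exactly $N^{-1/2}$. \citet{BKYY} prove finer results than (iii) for spiked covariance matrices. We give a short direct argument which also yields (iv).

\subsection{Decoupling the Initialization from the Iterations}

After the initialization, HOOI sees the noise only through contractions on a few vectors. For subspaces $\cK_j\subset\R^{n_j}$, let
\[
\cF(\cK)=\sum_{\ell=1}^d\cK_1\otimes\dots\otimes\cK_{\ell-1}\otimes\R^{n_\ell}\otimes\cK_{\ell+1}\otimes\dots\otimes\cK_d .
\]
Knowing the orthogonal projection of $W$ on $\cF(\cK)$ amounts to knowing each $W^{(\ell)}$ on $\cK_{-\ell}$.

\begin{definition}[Exploration]
An \emph{exploration} with $\nu\ge1$ rounds and width $m$ first observes $G=(G_1,\dots,G_d)$. At each round it chooses, as a measurable function of its observations, subspaces $\cK_j$ of dimension at most $m$ containing those of the previous round. It then observes the projection of $W$ on $\cF(\cK)$. Let $\P$ be the law of all its observations. In the \emph{decoupled experiment}, $G$ is unchanged but the projections are those of an independent copy of $W$. Let $\widetilde\P$ be the corresponding law.
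\end{definition}

\begin{theorem}[Decoupling]\label{thm:dec}
Consider any exploration with $m^{d-1}\le\sqrt N$, and put $\kappa=\nu\,m^{d-1}N^{3-d}$. For $N$ large and every event $\cB$,
\[
\P(\cB)\le\frac{C(1+\kappa)}{\log(1/\widetilde\P(\cB))}+Ce^{-N},\qquad |\P(\cB)-\widetilde\P(\cB)|\le C\sqrt\kappa .
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:dec}.\end{proof}

Suppose $\nu$ and $m$ are bounded. For $d\ge4$, the two experiments are asymptotically indistinguishable. For $d=3$, any event of high probability in the decoupled experiment still has high probability in the true one. No continuity is required of the exploration. This matters because singular vectors at the edge of the bulk are very sensitive to perturbations.

\section{The Phase Transition of Higher-Order Orthogonal Iteration}\label{sec:hooi}

\subsection{The Majority Rule}

A heuristic explains the result. Write the overlap of mode $j$ as $N^{(b_j-1)/4}$, so that initially $b_j=1$ on $A$ and $b_j=-1$ elsewhere. In the update of mode $\ell$, the signal has size $\beta\prod_{j\ne\ell}N^{(b_j-1)/4}$ and the noise has size $\sqrt N$. This suggests the recursion
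\begin{equation}\label{eq:vote}
b_\ell\leftarrow\max\Big(-1,\min\Big(1,\sum_{j\ne\ell}b_j\Big)\Big),
\end{equation}
which is a vote among the modes.

To say which directions are recovered, we run a noiseless iteration on subspaces of the core. Suppose $k>d/2$. Let $J=A$, except that $J=[d-1]$ when $k=d\ge4$. Define
\begin{equation}\label{eq:V}
\cV^0_\ell=\begin{cases}\Span\{e_q:\rho_q^{(\ell)}>1\},&\ell\in J,\\ \R^{r_\ell},&\ell\notin J,\end{cases}
\qquad \cV_\ell^{t+1}=H^{(\ell)}\cV^t_{-\ell}.
\end{equation}
We call $\cV^t$ \emph{full} if $\cV_\ell^t=\R^{r_\ell}$ for every $\ell$. It then stays full. This is a rank condition on $\cH$ alone.

\begin{theorem}[Majority rule]\label{thm:main}
Consider iteration~\eqref{eq:hooi} under Model~\eqref{eq:model}, with any core.
\begin{enumerate}
\item[(a)] Suppose $k<d/2$. For every $\epsilon>0$ there is $c>0$ such that, with high probability,
\[
\max_{\ell\in[d]}\ \max_{3\le t\le N^c}\nrm{Z_\ell^t}^2\le N^{-1+\epsilon}.
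\]
\item[(b)] Suppose $k=d/2$, and fix $t$ and $\epsilon>0$. With high probability, $\nrm{Z_\ell^t}^2\le N^{-1+\epsilon}$ for all $\ell\notin A$ if $t$ is even, and for all $\ell\in A$ if $t$ is odd.
\item[(c)] Suppose $k>d/2$. For every fixed $t\ge4$, every $\ell$ and every $x\in\cV_\ell^t$,
\[
(I-U_\ell^tU_\ell^{t\top})X_\ell x=o_P(1).
\]
If $\cV^s$ is full for some $s\ge4$, then, uniformly over all $t>s$,
\begin{equation}\label{eq:error}
r_\ell-\nrm{Z_\ell^t}_F^2=(1+o_P(1))\,\frac{n_\ell}{N\sigma_N}\sum_{q=1}^{r_\ell}\frac1{\rho^{(\ell)}_q},\qquad\ell\in[d].
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{app:step} and~\ref{app:main}.\end{proof}

For special cores, the subspaces $\cV^t_\ell$ can be trivial. The next result shows that this is exceptional.

\begin{theorem}[Generic cores]\label{thm:generic}
For Lebesgue-almost every core with $k>d/2$, the following hold.
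\begin{enumerate}
\item[(a)] $\cV_\ell^t\neq\{0\}$ for all $\ell$ and $t$.
\item[(b)] If $r_1=\dots=r_d$, there is $s$, independent of $N$, such that \eqref{eq:error} holds uniformly over $t>s$. One can take $s=4$ if $(d,k)\ne(3,3)$.
\item[(c)] Such an $s$ also exists if $(d,k)\ne(3,3)$ and, for every $\ell$, we have $r_\ell\ge3$ and $\lfloor r_\ell/2\rfloor\le\sum_{j\ne\ell}\lfloor(r_j-1)/2\rfloor$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

\begin{corollary}[Sharp threshold]\label{cor}
For any ranks, almost every core and every fixed $t\ge4$, we have, in probability,
\[
\min_{\ell\in[d]}\nrm{Z^t_\ell}\to\begin{cases}1,&k>d/2,\\0,&k\le d/2.\end{cases}
\]
For equal ranks and almost every core, HOOI recovers all the singular subspaces asymptotically exactly in a bounded number of iterations if and only if $k>d/2$.
\end{corollary}
\begin{proof}Combine Theorems~\ref{thm:main} and~\ref{thm:generic}.\end{proof}

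\subsection{Discussion on Signal Recovery}

If $\cH=\sqrt\omega\,\cH_\circ$, the transition occurs when $1/\omega$ equals the $(\lfloor d/2\rfloor+1)$-th largest of the numbers $s_1^2(H_\circ^{(\ell)})$. For odd $d$, this is their median. In rank one these numbers coincide, so the vote is always unanimous.

As an example, take the $2\times2\times2$ core whose only nonzero entries satisfy
\[
\cH_{111}^2=0.6,\qquad\cH_{122}^2=0.5,\qquad\cH_{212}^2=0.45,\qquad\cH_{221}^2=0.1 .
\]
The leading ratios are $(1.1,1.05,0.95)$ and $\cV^2$ is full. Truncated MLSVD detects two of the six directions, with squared alignments of about $0.17$ and $0.09$. Four iterations recover all six. If $0.45$ is replaced by $0.3$, the leading ratios become $(1.1,0.9,0.8)$. The initialization is as good as before in the first mode, but after three iterations every alignment tends to zero.

\begin{remark}[One iteration is not always enough]\label{rem:one}
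The HOOI theorem of \citet{LCC} asserts exact recovery after one iteration if every row of every matrix $X_\ell^\top P^{(\ell)}U^0_{-\ell}$ has norm much larger than $\nrm\cP_F^{1/2}$. Their argument needs this of the least singular value, and row norms do not suffice. Let the entries of a $2\times2\times2$ core be $1,-\frac18,\frac12,\frac12$ when respectively $0,1,2,3$ indices equal $2$. Then $H^{(\ell)}H^{(\ell)\top}=\Diag(41/32,49/64)$, and all the rows have norm of order $\nrm\cP_F$. Yet $s_2(Z_\ell^1)=o_P(1)$, as shown in Appendix~\ref{app:success}.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

Truncated MLSVD has one transition for each principal direction of each mode. Whether HOOI keeps or loses the signal is decided, for generic cores, by the leading direction of a majority of the modes.

Several questions remain. Corollary~\ref{cor} locates the transition for all ranks, but we prove \emph{full} recovery for generic cores only in the cases of Theorem~\ref{thm:generic}. Otherwise, the criterion of Theorem~\ref{thm:main}(c) has to be checked. A tie is analyzed only for a bounded number of iterations. Our limits hold in probability rather than almost surely. Finally, we do not treat the sequential version of HOOI, in which each update uses the most recent factors and the order of the modes may matter.

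\appendix

\section{Proof of Theorem~\ref{thm:init}}\label{app:init}

We omit the mode and write $Y=\sqrt NT^{(\ell)}$, $U=U^0$, $Z=Z^0$ and $\varrho=\Diag(\rho_q)$. Note that $\beta^2=\sqrt{np}=o(p)$. Part (i) holds because $F$ is an $n\times R$ standard Gaussian matrix.

For (ii), let $\Pi$ be the spectral projector of $\widetilde Y$ on $(2+\delta,\infty)$, with $\delta$ small. By interlacing with the compression to $(\Span X)^\perp$ and Proposition~\ref{prop:known}(b), $\Pi$ has rank at most $r$ with high probability. Its range then lies in $\Span U$. Proposition~\ref{prop:known}(a) gives $X^\top\Pi Xe_q\to(1-\rho_q^{-2})e_q$. Take $v=U^\top\Pi Xe_q$.

\subsection{Reduction to a Spiked Covariance Matrix}

Let $Y'$ have $p$ independent centered Gaussian columns with covariance $I+\beta^2X\varrho X^\top/p$. We claim that the laws of $YY^\top$ and $Y'Y'^\top$ are at total variation distance $o(1)$.

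In both models, the rows orthogonal to $X$ are standard Gaussian and independent of the other rows. By right rotation invariance, the Gram matrices have the same conditional law given their $r\times r$ compression $\Theta$ to $\Span X$. It remains to compare the laws of $\Theta$. Let $\mathsf W_p$ denote an $r\times r$ standard Wishart matrix with $p$ degrees of freedom. For $Y$, the matrix $\Theta$ is the sum of $\mathsf W_{p-r}$ and an independent matrix $\beta^2\varrho+O_P(\beta)$. For $Y'$, it equals $B\mathsf W_pB$ with $B^2=I+\beta^2\varrho/p\to I$. By its explicit density and Scheff\'e's lemma, $(\mathsf W_p-pI)/\sqrt p$ converges in total variation to the Gaussian orthogonal ensemble (GOE). Since $\beta=o(\sqrt p)$, so does $(\Theta-pI-\beta^2\varrho)/\sqrt p$ in both models. This proves the claim.

We therefore prove (iii) and (iv) for $Y'$. Let $\mu$ be the diagonal matrix of the decreasing eigenvalues of $\widetilde{Y'}$. With high probability $\nrm\mu\le C$. Let $y_q\in\R^n$ list the coordinates of $Xe_q$ in the eigenbasis, whose vectors are given random signs. The first $r$ coordinates of $y_q$ form row $q$ of $Z$.

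Fix $q$, and condition on $\mu$ and on the $y_j$, $j\ne q$. Let $\mathcal L$ be the orthogonal complement of these vectors, of dimension $n'=n-r+1$. By the Wishart density, $y=y_q$ has density proportional to
\begin{equation}\label{eq:bingham}
\exp\Big(\frac{n\rho'}{2}\,y^\top\mu y\Big),\qquad\rho'=\frac{\rho_q}{1+\rho_q\sqrt{n/p}}\to\rho_q,
\end{equation}
on the unit sphere of $\mathcal L$.

\subsection{Upper and Lower Bounds on the Overlaps}

Suppose $\rho_q<1$. The compression of $\mu$ to $\mathcal L$ has the spectrum of the model in which the directions $Xe_j$, $j\neq q$, are deleted. By Proposition~\ref{prop:known}(b) and the reduction above, its eigenvalues $\mu'_a$ are at most $2+\delta$ with high probability. We work on this event and on $\{\nrm\mu\le C\}$; both are determined by the conditioning.

Let $y(a)$ be the coordinates of $y$ in an eigenbasis of this compression. The spherical Laplacian of $y(a)^2/2$ is $1-n'y(a)^2$. Integration by parts against \eqref{eq:bingham} gives
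\[
\E\big[y(a)^2\big(n'-n\rho'(\mu_a'-y^\top\mu y)\big)\big]=1 .
\]
Since $\rho_q(2-\rho_q)<1$, for small $\delta$ we obtain, still conditionally,
\[
cn\,\E\, y(a)^2\le1+Cn\,\P(y^\top\mu y<\rho_q-\delta).
\]
Unconditionally, $y^\top\mu y$ has the law of $((1+\rho_q\sqrt{n/p})\chi^2_p-p)/\sqrt{np}$. The last conditional probability therefore has mean at most $e^{-cn}$. By sign symmetry, $\E yy^\top$ is diagonal in the chosen basis, so its norm is $O_P(1/n)$. This proves (iii).

Now let $\rho_q$ be arbitrary. Choose a unit vector $w\in\mathcal L$ supported on the first $r$ coordinates. The distance from row $q$ of $Z$ to the span of the other rows is at least $|\ip yw|$. Write $y=w\sin s+y'\cos s$, with $y'\perp w$ a unit vector, and condition also on $y'$. The density $g$ of $s$ is proportional to \eqref{eq:bingham} times $\cos^{n'-2}s$. Hence $(\log g)''\ge-Cn$ for $|s|\le2/\sqrt n$, and
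\[
g(s+h)+g(s-h)\ge c\,g(s)\qquad\text{for }|s|,|h|\le n^{-1/2}.
\]
Integrating over $h$ gives $g(s)\le C\sqrt n$ in this range. Thus $\P(|\ip yw|\le\epsilon/\sqrt n)\le C\epsilon$. As $s_r(Z)$ is at least $r^{-1/2}$ times the least of the $r$ row distances, (iv) follows.

\subsection{Correlation with the Noise along the Signal}

Rotate the columns of $Y$ so that the first $r$ form $Y_1=\beta X\varrho^{1/2}+F'$, the others are pure noise, and $F$ becomes $[F',F'']$. The $p-r$ pure noise columns are exchangeable. Each column $f$ of $F''$ therefore satisfies $\E|U^\top f|^2\le r\,\E\nrm Y^2/(p-r)\le C$.

Next write $F'=Y_1B+F^\perp$ with $Y_1^\top F^\perp=0$. Then
\[
B=(Y_1^\top Y_1)^{-1}Y_1^\top F'=O_P\big((\beta+N)/\beta^2\big)=o_P(1).
\]
Given $F'$, the law of $\Span U$ is invariant under the rotations fixing $Y_1$, so $U^\top F^\perp=O_P(1)$. Uniformly over unit $u\in\Span U$,
\[
u^\top F'(I-B)=\beta u^\top X\varrho^{1/2}B+O_P(1).
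\]
Since $\beta B=O_P(1+N/\beta)=O_P(N^{1/4})$, this proves (v).\qed

\section{Proof of Theorem~\ref{thm:dec}}\label{app:dec}

The statement is an equivalence of ensembles, in the spirit of \citet{DF}. We construct a vector field which moves the observed contractions while keeping $G$ fixed. The usual integration by parts of Malliavin calculus then bounds the Fisher information of each new observation.

\subsection{The Geometry of the Constraints}

Put
\[
M=m^{d-1},\qquad\tau=N^{-(d-2)/2},\qquad\eta=\tau\sqrt M,\qquad\omega=\eta\sqrt N .
\]
We repeatedly use $\tau\sqrt N\le1$ and $M\tau\le1$.

Let $\cS$ be the space of operators on $\R^D$ of the form $B=b\one+\sum_\ell B_\ell$. Here $\one$ is the identity, and $B_\ell$ is a traceless symmetric matrix acting on mode $\ell$. We give $\cS$ the inner product $\Tr(BB')$ and a second norm $\nrm\cdot_\circ$:
\[
|B|^2=Db^2+\sum_\ell p_\ell\nrm{B_\ell}_F^2,\qquad \nrm B_\circ=|b|+\sum_\ell\nrm{B_\ell}.
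\]
Then
\begin{equation}\label{eq:norms}
\nrm B\le\nrm B_\circ\le C\tau N^{-1/2}|B|,\qquad\inj{BW}\le\nrm B_\circ\inj W .
\end{equation}
For any orthonormal basis $(E_a)$ of $\cS$, rotation invariance in each mode gives
\begin{equation}\label{eq:casimir}
\sum_aE_a^2=c_0\one,\qquad c_0=\dim\cS/D\le C\tau^2 .
\end{equation}
Define $J_W:\cS\to\R^D$ by $J_WB=BW$; in this appendix $J$ stands for $J_W$. Knowing $G$ is equivalent to knowing $g(W)=\frac12J^*W$, and the differential of $g$ is $J^*$.

\begin{lemma}\label{lem:good}
For a large constant $C_0$, the set
\[
\Omega(C_0)=\{W:\inj W\le C_0\sqrt N,\ \nrm{J^*J-\mathrm{Id}}\le C_0\tau\}
\]
has probability at least $1-Ce^{-N}$.
\end{lemma}
\begin{proof}
Absorb $b\one$ into $B_1$. Then
\[
|BW|^2-|B|^2=\sum_\ell\Tr\big(B_\ell^2(G_\ell-p_\ell I)\big)+\sum_{i\ne j}\big(\ip W{B_iB_jW}-\E\ip W{B_iB_jW}\big).
\]
The first sum is controlled by $\nrm{G_\ell-p_\ell I}\le C\tau p_\ell$. For the second, let $W_1,\dots,W_h$ be the $n_i\times n_j$ slices of $W$, with $h\le CN^{d-2}$. It suffices to show that $\nrm{\sum_a(W_a\otimes W_a-\E W_a\otimes W_a)}\le CN\sqrt h$.

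We follow the moment argument of \citet{Pis}. Replace the expectation by an independent copy, using Jensen's inequality, and rotate the pair of copies by $45$ degrees. This bounds the $L^{2N}$ norm of the above quantity by twice that of $\nrm\Phi$, where $\Phi=\sum_aW_a\otimes W_a'$ and $W'$ is an independent copy. Now
\begin{align*}
\E\Tr(\Phi\Phi^\top)^N&=\sum_{a_1,\dots,a_{2N}}\big(\E\Tr W_{a_1}W_{a_2}^\top\cdots W_{a_{2N}}^\top\big)^2\\
&\le h^N\big(\E\Tr(W_1W_1^\top)^N\big)^2\le h^N(CN)^{2N}.
\end{align*}
Indeed, each expected trace is nonnegative and at most $\E\Tr(W_1W_1^\top)^N$ by H\"older's inequality. Their sum is the same moment for $\sum_aW_a$. Markov's inequality concludes.
\end{proof}

Testing with $B=uu^\top$ on mode $\ell$ shows that $\nrm{G_\ell/p_\ell-I}\le C_0\tau$ on $\Omega(C_0)$. By \eqref{eq:norms}, the Euclidean $2$-neighborhood of $\Omega(C_0)$ lies in some $\Omega(C_1)$.

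Fix $\cF=\cF(\cK)$ with $\dim\cK_j\le m$. Let $P$ be its projector and $Q=\one-P$. Then $\dim\cF\le CMN$, and $|PY|^2\le dM\inj Y^2$ for every tensor $Y$, since the projectors on the $d$ summands of $\cF$ commute. Put $K=J^*QJ$. On $\Omega(C_1)$, uniformly in $\cF$,
\begin{equation}\label{eq:basic}
|W|\le CN/\tau,\qquad|PW|\le C\sqrt{MN},\qquad\nrm{PJ}\le C\eta,\qquad\nrm{K-\mathrm{Id}}\le C\tau .
\end{equation}
The third bound follows from \eqref{eq:norms}, and the fourth from $\eta^2\le\tau$.

\subsection{A Vector Field Preserving the Gram Matrices}

For $e\in\cF$, define the following functions of $W$:
\[
\Lambda=K^{-1}J^*e\in\cS,\qquad V=QJ\Lambda,\qquad Y_e=e-V .
\]
Then $J^*Y_e=0$ and $PY_e=e$.

\begin{lemma}\label{lem:div}
On $\Omega(C_1)$, we have $|\ip WV-\Div V|\le C\omega|e|$, uniformly in $\cF$.
\end{lemma}
\begin{proof}
Let $|e|=1$. By \eqref{eq:norms} and \eqref{eq:basic}, $|\Lambda|+|V|\le C\eta$ and $\nrm\Lambda\le C\tau\eta/\sqrt N$. Differentiating in a direction $h$, and using $J_h^*Y=J_Y^*h$, gives
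\[
\partial_hV=Q\Lambda h+QJK^{-1}\big(J_{Y_e}^*h-J^*Q\Lambda h\big).
\]
Since $W=J\one$, we also have $\ip WV=\ip\one{K\Lambda}=\ip We$. Let $(E_a)$ be an orthonormal eigenbasis of $K^{-1}$, with eigenvalues $\lambda_a=1+O(\tau)$. Taking the trace,
\begin{multline*}
\ip WV-\Div V=\big(\ip We-\Tr\Lambda\big)+\Tr(P\Lambda)\\
-\sum_a\lambda_a\ip{E_aY_e}{QE_aW}+\sum_a\lambda_a\ip{QE_aW}{\Lambda QE_aW}.
\end{multline*}
We bound the four terms in turn.

\emph{First term.} It equals $\ip{(K^{-1}B)W}e$, where $B=K\one-\one=(J^*W-\one)-J^*PW$. The components of $J^*W-\one$ are $|W|^2/D-1$ and the traceless parts of the $G_\ell/p_\ell$. Hence $\nrm{J^*W-\one}_\circ\le C\tau$. Also
\[
\nrm{J^*PW}_\circ\le C\tau N^{-1/2}\eta\sqrt{MN}=CM\tau^2\le C\tau.
\]
Thus $\nrm B_\circ\le C\tau$ and $|B|\le\sqrt D\nrm B\le CN$. Therefore
\[
\nrm{K^{-1}B}_\circ\le\nrm B_\circ+C\tau N^{-1/2}\nrm{K^{-1}-\mathrm{Id}}\,|B|\le C\tau,
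\]
and the term is at most $C\tau\sqrt{MN}=C\omega$.

\emph{Second term.} It is at most $\dim\cF\cdot\nrm\Lambda\le CM\tau\omega\le C\omega$.

\emph{Third term.} By Cauchy--Schwarz and \eqref{eq:casimir}, every tensor $Y$ satisfies
\[
\sum_a|E_aY|\,|E_aW|\le c_0|Y||W|\le C\tau N|Y|.
\]
Replacing $Y_e$ by $e$ therefore costs $C\tau N\eta\le C\omega$. Replacing $\lambda_a$ by $1$ costs $C\tau^2N\le C\omega$. What remains is $c_0\ip eW-\sum_a\ip{E_ae}{PE_aW}$, whose absolute value is at most
\[
c_0|PW|+\sqrt{c_0}\,\nrm{PJ}_F\le C(\tau^2+\tau\eta)\sqrt{MN}\le C\omega.
\]

\emph{Fourth term.} Replacing $\lambda_a$ by $1$ costs $CN^2\tau\nrm\Lambda\le CN\tau^2\omega\le C\omega$, and leaves $\Tr(QJJ^*Q\Lambda)$. The operator $JJ^*-QJJ^*Q$ has rank at most $CMN$ and norm at most $C\eta$. Removing both factors $Q$ thus costs $CMN\eta\nrm\Lambda\le C\omega$. We are left with $\ip W{\Lambda'W}$, where $\Lambda'=\sum_aE_a\Lambda E_a$.

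This sum does not depend on the basis. Choose a basis whose elements each act on a single mode. The squares of those belonging to a given mode sum to a multiple of $\one$, which shows that $\Lambda'\in\cS$. By Cauchy--Schwarz and \eqref{eq:casimir}, $|\Lambda'|\le c_0|\Lambda|$. Hence $|\ip W{J\Lambda'}|\le Cc_0|W|\eta\le C\omega$.
\end{proof}

\subsection{The Entropy Bound}

Choose a smooth function $0\le\chi\le1$ which equals $1$ on the compact set $\Omega(C_0)$, is supported in its $1$-neighborhood, and has $|\nabla\chi|\le C$. Let $\pi$ be the probability density proportional to $\chi^2(W)e^{-|W|^2/2}$. It is within $Ce^{-N}$ of the Gaussian law in total variation, and at most twice the Gaussian density. Moreover, $\E_\pi|\nabla\chi/\chi|^2\le Ce^{-N}$.

Since $K$ is invertible, $W\mapsto(g(W),PW)\in\cS\times\cF$ is a submersion near the support of $\pi$, for \emph{every} admissible $\cF$. For smooth $f$ supported in that of $\pi$, let $I_\cF f(g,\xi)$ be the smooth density of the image of $f\,dW$. By the coarea formula, it is an integral over the fiber above $(g,\xi)$. If $\cF\subset\cF'$, then $I_\cF f$ is the marginal of $I_{\cF'}f$ at every point, by continuity.

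Now run the exploration with $W\sim\pi$. Given the past, the next space is fixed. Induction on the rounds therefore shows that the conditional law of $W$ given the observations is $\varphi\mapsto I_\cF(\varphi\pi)/I_\cF\pi$, where $\cF$ is the current space.

Consider a round which enlarges $\cF^-$ to $\cF$. Given the past, the new observation $\xi'\in\cF\ominus\cF^-$ has density
\[
h(\xi')\propto e^{|\xi'|^2/2}\,I_\cF\pi(g,\xi^-+\xi')
\]
with respect to the standard Gaussian law. As $J^*Y_e=0$ and $PY_e=e$, integration by parts against a test function gives $\partial_eI_\cF\pi=I_\cF\Div(\pi Y_e)$. Hence, for $e\in\cF\ominus\cF^-$,
\[
\partial_e\log h=\E_\pi\Big[\ip WV-\Div V+2\frac{\ip{\nabla\chi}{Y_e}}{\chi}\ \Big|\ \text{past},\xi'\Big].
\]
Lemma~\ref{lem:div} and $|Y_e|\le C|e|$ yield $\E|\nabla\log h|^2\le C(\omega^2+e^{-N})\le C\omega^2$.

Let $\P_\pi$ be the law of the observations when $W\sim\pi$. Let $\widetilde\P_\pi$ have the same law of $G$, but with each new observation standard Gaussian given the past. The logarithmic Sobolev inequality and the chain rule give
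\[
\mathrm{KL}(\P_\pi\,\|\,\widetilde\P_\pi)\le C\nu\omega^2=C\kappa.
\]
Finally, $\widetilde\P_\pi\le2\widetilde\P$, and the laws $\P_\pi,\widetilde\P_\pi$ are within $Ce^{-N}$ of $\P,\widetilde\P$. The first claim follows from \eqref{eq:entropy}, being trivial when $\widetilde\P(\cB)\ge1/4$. The second follows from Pinsker's inequality.\qed

\section{One Iteration in the Decoupled Experiment}\label{app:step}

HOOI is an exploration. Let $\cK_\ell^{-1}=\Span X_\ell$ and $\cK^t_\ell=\cK_\ell^{t-1}+\Span U_\ell^t$. Round $-1$ reveals the $F_\ell$, which together with $G$ determine $U^0$. We call $(G,F_1,\dots,F_d)$ the \emph{initial data}. Round $t\ge0$ determines $U^{t+1}$. With $\nu$ rounds, the width is $m\le C\nu$.

Let $\cC_L$ be the event that the initial data satisfy (i), (iii), (iv) and (v) of Theorem~\ref{thm:init}, with each $O_P(\cdot)$ bounded by $L$ times its argument. Assume $m^{(d-1)/2}\le L\le N^{1/4}$. In this appendix we work in the decoupled experiment, conditionally on initial data in $\cC_L$. The letter $W$ now denotes the copy which answers the queries.

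\subsection{Gaussian Conditioning}

Fix $t\ge0$; we omit this index when no confusion is possible. Let $\Pi_j$ project on $\cK_j^{t-1}$ and $\Pi$ on $\cF(\cK^{t-1})$. We can write $W=W'+\Pi W-\Pi W'$, where $W'$ is standard Gaussian and independent of the rounds before $t$. Up to a factor $\sqrt N$, the matrix in \eqref{eq:hooi} is
\[
M_\ell=X_\ell S_\ell+\Xi_\ell,\qquad S_\ell=\beta H^{(\ell)}Z_{-\ell},\qquad\Xi_\ell=W^{(\ell)}U_{-\ell}=\Gamma_\ell+\Delta_\ell .
\]
Here $\Gamma_\ell=W'^{(\ell)}U_{-\ell}$ is standard Gaussian given the past. The correction is $\Delta_\ell=\Delta_\ell(W)-\Delta_\ell(W')$, with $\Delta_\ell(Y)=(\Pi Y)^{(\ell)}U_{-\ell}$. The identity
\begin{equation}\label{eq:Pi}
\Pi=\sum_{j}\Pi_1\otimes\dots\otimes I_{n_j}\otimes\dots\otimes\Pi_d-(d-1)\,\Pi_1\otimes\dots\otimes\Pi_d
\end{equation}
shows that $\inj{\Pi Y}\le C\inj Y$ and, with factors in their natural order, that
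\begin{equation}\label{eq:Delta}
\Delta_\ell(Y)=\big(I-(d-1)\Pi_\ell\big)Y^{(\ell)}\Pi_{-\ell}U_{-\ell}+\sum_{j\ne\ell}\Pi_\ell Y^{(\ell)}\Big(U_j\otimes\bigotimes_{i\ne j,\ell}\Pi_iU_i\Big).
\end{equation}

Let $\mathsf G_\ell$ be the restriction of $W'^{(\ell)}$ to $\cK^t_{-\ell}$. Let $\cU_\ell=\cK_\ell^t+W^{(\ell)}\cK_{-\ell}^{t-1}$, a space determined by the past and of dimension at most $2L^2$. With probability at least $1-C\nu e^{-L^2}$, at every round and in every mode,
\begin{equation}\label{eq:event}
\inj W+\inj{W'}\le C\sqrt N,\qquad\nrm{\mathsf G_\ell^\top\mathsf G_\ell-n_\ell I}\le CL\sqrt N,\qquad\nrm{\Pi_{\cU_\ell}\mathsf G_\ell}\le CL .
\end{equation}

Let $q\in\cK_{-\ell}^t$ be a product of unit vectors. The vector $(\Pi W)^{(\ell)}q$ lies in $\cU_\ell$. The vector $(\Pi W')^{(\ell)}q$ equals $\mathsf G_\ell\Pi_{-\ell}q$ plus an element of $\cU_\ell$. All of these have norm $O(\sqrt N)$. Hence, on \eqref{eq:event},
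\begin{equation}\label{eq:memory}
\Gamma_\ell^\top W^{(\ell)}q=n_\ell\,U_{-\ell}^\top(I-\Pi_{-\ell})q+O(L\sqrt N).
\end{equation}

\subsection{Bounds on the Memory of the Iteration}

Define
\begin{gather*}
\eps_\ell^t=\nrm{\Pi_\ell U^t_\ell}\ge\nrm{Z_\ell^t},\qquad\alpha_\ell^t=\nrm{(U_\ell^{t-1})^\top U_\ell^t}\le\eps_\ell^t,\qquad\pi_\ell^t=\prod_{j\ne\ell}\eps_j^t,\\
\theta_\ell^t=\min\Big(1,\frac{\nrm{S_\ell^t}+\nrm{\Delta_\ell^t}+L}{\sqrt N}+\pi_\ell^t\Big).
\end{gather*}
Note that $\nrm{S^t_\ell}\le C\beta\pi_\ell^t$ and $\eps^0_\ell=\nrm{Z_\ell^0}$.

\begin{lemma}\label{lem:step}
On the event \eqref{eq:event}, the following hold.
\begin{enumerate}
\item[(a)] $\nrm{\Delta_\ell^t}\le C\sqrt N\sum_{j\ne\ell}\prod_{i\ne j,\ell}\eps_i^t$ and $\eps_\ell^{t+1}\le C\theta^t_\ell$.
\item[(b)] At $t=0$,
\begin{gather*}
\nrm{\Delta_\ell}\le C(L+\sqrt N\pi_\ell),\qquad\nrm{X_\ell^\top\Xi_\ell}\le CL(1+N^{1/4}\pi_\ell),\\
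\nrm{\Xi_\ell^\top(I-X_\ell X_\ell^\top)\Xi_\ell-n_\ell I}\le CL\sqrt N .
\end{gather*}
\item[(c)] Let $d=3$ and $t\ge1$. Summing over the two orderings $(i,j)$ of $[3]\setminus\{\ell\}$,
\[
\nrm{\Delta_\ell^t}\le CL+C\sqrt N\sum_{(i,j)}\big(\alpha_i^t+\theta_j^{t-1}\eps_i^t\big).
\]
The same bound holds for $X_\ell^\top\Delta^t_\ell$ with $\eps_\ell^{t-1}\alpha_i^t$ in place of $\alpha_i^t$.
\item[(d)] Let $d=3$, and suppose $t=0$ or $\nrm{\Delta^t_\ell}\le\sqrt{n_\ell}/4$. Then
\[
\alpha_\ell^{t+1}\le C\Big(\eps_\ell^t\theta_\ell^t+\sum_{i<j}\eps_i^t\eps_j^t+\frac L{\sqrt N}\Big).
\]
If $t=0$ and $k\le2$, the sum over $i<j$ can be omitted.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $U_\ell^{t+1}=M_\ell V\Sigma^{-1}$, where $V$ and $\Sigma$ contain the $r_\ell$ leading right singular vectors and singular values of $M_\ell$.

(a) The first bound follows from \eqref{eq:Delta}. The second is trivial unless $\theta_\ell$ is smaller than a small constant. In that case $M_\ell=\Gamma_\ell+O(\theta_\ell\sqrt N)$ and $\Sigma=\sqrt{n_\ell}(I+O(\theta_\ell))$, so
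\begin{equation}\label{eq:weak}
U_\ell^{t+1}=\Gamma_\ell V/\sqrt{n_\ell}+O(\theta_\ell).
\end{equation}
Project on $\cK_\ell^t\subset\cU_\ell$ and use \eqref{eq:event}.

(b) The first term of \eqref{eq:Delta} is $O(\sqrt N\pi_\ell)$, and its projection on $\Span X_\ell$ is $O(L)$. The other terms are $O(L)$ for $Y=W'$. For $Y=W$, the $j$-th is at most
\[
C\nrm{U_j^\top F_j}\prod_{i\ne j,\ell}\eps_i\le CL(1+N^{1/4}\pi_\ell),
\]
by (v). This gives the first two bounds. Modulo $\Span X_\ell$, we have $\Xi_\ell=F_\ell Z_{-\ell}+\mathsf G_\ell(I-\Pi_{-\ell})U_{-\ell}$. The columns of $F_\ell$ lie in $\cU_\ell$, so (i) and \eqref{eq:event} give the third bound.

(c) Let $u\in\cK_\ell^{t-1}$ and $v\in\cK_i^{t-1}$. Equations \eqref{eq:memory} and \eqref{eq:weak}, for mode $j$ at time $t-1$, give
\[
|U_j^{t\top}W^{(j)}(u\otimes v)|\le C\sqrt N\Big(|(U_\ell^{t-1})^\top u|\,|(U_i^{t-1})^\top v|+\theta_j^{t-1}|u||v|\Big).
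\]
This bound is trivial if $\theta_j^{t-1}$ is not small. Apply it to the columns $v$ of $\Pi_iU_i^t$, which satisfy $|v|\le\eps_i^t$ and $|(U_i^{t-1})^\top v|\le\alpha_i^t$. This bounds the sum in \eqref{eq:Delta} for $Y=W$. For $Y=W'$ the sum is $O(L)$. The first term of \eqref{eq:Delta} is at most $C\sqrt N\eps_i^t\eps_j^t\le C\sqrt N\eps_i^t\theta_j^{t-1}$. For the last claim, take $u\in\Span X_\ell$.

(d) The hypothesis ensures that the singular values of $(I-X_\ell X_\ell^\top)\Xi_\ell$, and hence those of $M_\ell$, are at least $c\sqrt N$. Thus $U_\ell^{t+1}=X_\ell S_\ell B+\Xi_\ell B$ with $\nrm B\le C/\sqrt N$. This identity also shows that $\nrm{S_\ell B}\le C$, so $\nrm{S_\ell B}\le C\theta_\ell$. Therefore
\[
\alpha_\ell^{t+1}\le C\eps_\ell\theta_\ell+C|W(U_1,U_2,U_3)|/\sqrt N .
\]
The contributions of $W'$ and $\Pi W'$ to this contraction are $O(L)$. That of $\Pi W$ is at most $C\sqrt N\sum_{i<j}\eps_i\eps_j$, by \eqref{eq:Pi}. At $t=0$, (i) and (v) bound it by $CL(1+N^{1/4}\eps_1\eps_2\eps_3)$ instead. If $k\le2$, this is $O(L)$ by (iii).
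\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Minority and Tie}

Take $L=N^\delta$ with $\delta$ small, and $\nu=\lceil N^{\delta/d}\rceil+2$. We show that the conclusions hold on $\cC_L$ and \eqref{eq:event}. The event that $\cC_L$ holds and a conclusion fails then has $\widetilde\P$-probability at most $C\nu e^{-N^{2\delta}}$. Since $\kappa\le CN^\delta$, its true probability is $O(N^{-\delta})$ by Theorem~\ref{thm:dec}. As $\P(\cC_L)\to1$ by Theorem~\ref{thm:init}, this suffices.

Write $x\prec y$ if $x\le CL^Cy$, with $C$ independent of $\delta$. Initially $\eps_\ell^0\prec N^{-1/2}$ for $\ell\notin A$.

\paragraph{Order $d\ge4$.} Put $\bar\eps=\max(\eps,N^{-1/2})$. Since $N^{1/2}\le N^{(d-2)/4}$, Lemma~\ref{lem:step}(a) gives
\begin{equation}\label{eq:rec}
\bar\eps_\ell^{\,t+1}\le C\Big(N^{(d-2)/4}\prod_{j\ne\ell}\bar\eps_j^{\,t}+\frac L{\sqrt N}\Big).
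\end{equation}
For each fixed $t$ we therefore have $\eps_\ell^t\prec N^{(b_\ell^t-1)/4}$, where $b^t$ follows \eqref{eq:vote}. If $2k=d$, this recursion changes all signs at each step, which proves (b).

If $2k\le d-2$, then $b^1\equiv-1$. If $2k=d-1$, then $b^1$ equals $-1$ on $A$ and $0$ elsewhere, and $k\ge2$. In both cases $b^2\equiv-1$. Once all the $\bar\eps_j^{\,t}$ are at most $N^{-2/5}$, inequality \eqref{eq:rec} gives $\bar\eps_\ell^{\,t+1}\le2CL/\sqrt N\le N^{-2/5}$. Induction proves (a).

\paragraph{Order $d=3$.} We may assume $A\subset\{1\}$. Let $\bar\theta^t$ and $\bar\alpha^t$ denote maxima over the modes. Lemma~\ref{lem:step}(b,d) gives
\[
\theta^0\prec(N^{-1/2},N^{-1/4},N^{-1/4}),\qquad\bar\alpha^1\prec N^{-1/2}.
\]
For $t\ge1$ and $\{i,j,\ell\}=[3]$, parts (a), (c) and (d) give
\[
\theta_\ell^t\le C\Big(N^{1/4}\theta_i^{t-1}\theta_j^{t-1}+\bar\alpha^t+\frac L{\sqrt N}\Big),\qquad
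\bar\alpha^{t+1}\le C\Big((\bar\theta^{t-1})^2+(\bar\theta^t)^2+\frac L{\sqrt N}\Big).
\]
The second inequality is trivial when the hypothesis of (d) fails. We obtain successively $\theta^1\prec(N^{-1/4},N^{-1/2},N^{-1/2})$ and $\bar\alpha^2,\bar\theta^2,\bar\alpha^3,\bar\theta^3\prec N^{-1/2}$. If $\bar\theta^{t-2}$ and $\bar\theta^{t-1}$ are at most $N^{-2/5}$, the same inequalities give $\bar\theta^t\le C'L/\sqrt N\le N^{-2/5}$. Hence $\eps^t_\ell\le C\theta_\ell^{t-1}\prec N^{-1/2}$ uniformly over the rounds $t\ge3$. This proves (a).

\subsection{Majority}\label{app:success}

Here $\nu$ and $m$ are bounded, so $\kappa=O(1)$. Fix $L$, and add to $\cC_L$ the statement (ii) of Theorem~\ref{thm:init}, with a deterministic error tending slowly to zero. Suppose an event has vanishing conditional $\widetilde\P$-probability along every sequence of initial data in $\cC_L$. By Theorem~\ref{thm:dec}, its intersection with $\cC_L$ has vanishing true probability. Moreover, $\limsup_N\P(\cC_L^c)\to0$ as $L\to\infty$.

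It therefore suffices to prove convergence in probability in the decoupled experiment, along such a sequence. Since the constant $L$ in \eqref{eq:event} can be taken arbitrarily large, Lemma~\ref{lem:step} holds there with $L=O_P(1)$.

We say that $U_\ell^t$ \emph{carries} a subspace $\cV\subset\R^{r_\ell}$ \emph{at level} $b$ if, for each $x\in\cV$, there is $v=O_P(1)$ with
\[
Z_\ell^tv=N^{(b-1)/4}(x+o_P(1)).
\]
By (ii) and (iv), $U^0_\ell$ carries $\cV^0_\ell$ at level $1$ if $\ell\in J$, and at level $-1$ otherwise.

\begin{lemma}\label{lem:carry}
Suppose $U_j^t$ carries $\cV_j$ at level $b_j$ for each $j\ne\ell$. Put $b=\sum_{j\ne\ell}b_j$ and $\cV'=H^{(\ell)}\cV_{-\ell}$.
\begin{enumerate}
\item[(1)] If $b\ge2$, then $(I-U_\ell^{t+1}(U_\ell^{t+1})^\top)X_\ell x=o_P(1)$ for $x\in\cV'$. In particular, $U_\ell^{t+1}$ carries $\cV'$ at level $1$.
\item[(2)] If $b=1$, and $t=0$ or $\Delta_\ell^t=o_P(\sqrt N)$, then $U_\ell^{t+1}$ carries $\cV'$ at level $1$.
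\item[(3)] If $b=0$, $\pi_\ell^t=O_P(N^{-(d-1)/4})$, $\Delta^t_\ell=O_P(N^{1/4})$ and $X_\ell^\top\Delta^t_\ell=o_P(N^{1/4})$, then $U_\ell^{t+1}$ carries $\cV'$ at level $0$, and $\theta^t_\ell=O_P(N^{-1/4})$.
\end{enumerate}
\end{lemma}
\begin{proof}
We omit $\ell$ where possible. Let $x\in\cV'$ and $\lambda=N^{(b+1)/4}$. By multilinearity, there is $v=O_P(1)$ with $Sv=\lambda(x+o_P(1))$.

In case (1), the part of $M$ orthogonal to $U^{t+1}$ has norm $s_{r+1}(M)\le\nrm\Xi=O_P(\sqrt N)$. The same order bounds the corresponding part of $XSv$. Divide by $\lambda\gg\sqrt N$.

In the other cases, let $V$ contain the $r$ leading right singular vectors of $M$. It suffices to find $v'=O_P(1)$ with
\begin{equation}\label{eq:goal}
X^\top MVv'=\lambda(x+o_P(1)).
\end{equation}
Indeed, $MVv'/\sqrt N$ then lies in $\Span U^{t+1}$, has norm $O_P(1)$, and has the required overlap.

In case (2), we have $X^\top\Xi=o_P(\sqrt N)$ and $M^\top M=M^\top XX^\top M+nI+o_P(N)$. At $t=0$ this is Lemma~\ref{lem:step}(b). Thus $s_{r+1}^2(M)\le n+o_P(N)$, which forces $X^\top M(I-VV^\top)=o_P(\sqrt N)$. Take $v'=V^\top v$.

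In case (3), $S=O_P(N^{1/4})$ and $\pi=O_P(N^{-1/2})$, which gives the bound on $\theta$. By \eqref{eq:Delta}, $\Delta(W')$ equals $\mathsf G\Pi_{-\ell}U_{-\ell}$ plus an $O_P(1)$ matrix with range in $\cU$. Hence $\Delta(W')=O_P(1)$ and
\[
\Gamma^\top\Delta(W')=O_P(N\pi^2+\sqrt N\pi+1)=O_P(1).
\]
The matrix $B=XS+\Delta(W)$ is determined by the past and is $O_P(N^{1/4})$. It follows that
\begin{equation}\label{eq:goe}
\frac{M^\top M-nI}{\sqrt n}=\frac{\Gamma^\top\Gamma-nI}{\sqrt n}+\frac{B^\top B}{\sqrt n}+o_P(1).
\end{equation}
Let $Y$ be an $R\times r$ matrix with orthonormal columns, determined by the past, whose span contains the rows of $S$. Along subsequences, $Y$ and the two terms on the right of \eqref{eq:goe} converge jointly in law. The limit of the first term is a GOE matrix independent of the other limits. Given these, the limiting sum has a density. Almost surely, its eigenvalues are therefore simple and its leading $r$-dimensional eigenspace meets $\ker Y^\top$ trivially. By continuity, $(Y^\top V)^{-1}=O_P(1)$.

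Take $v'=(Y^\top V)^{-1}Y^\top v$. Then $SVv'=Sv$, and \eqref{eq:goal} follows from $X^\top\Xi=o_P(N^{1/4})$.
\end{proof}

We now show that, at some time $t\le3$, every $U^t_\ell$ carries $\cV^t_\ell$ at level $1$. Since $d-1\ge2$, case (1) then applies at all later steps, proving the first claim of Theorem~\ref{thm:main}(c).

\paragraph{Case $2|J|\ge d+2$.} At $t=0$, every mode has $b\ge1$. Cases (1) and (2) give level $1$ at time $1$.

\medskip
Otherwise $2|J|=d+1$ and $J=A$. At $t=0$, a mode outside $A$ has $b=2$. A mode $\ell\in A$ has $b=0$ and $\pi_\ell^0=O_P(N^{-(d-1)/4})$, and $\Delta_\ell^0=O_P(1)$ by Lemma~\ref{lem:step}(b). The levels at time $1$ are therefore $0$ on $A$ and $1$ elsewhere. Moreover, $\theta_\ell^0$, $\eps_\ell^1$ and $\alpha_\ell^1$ are $O_P(N^{-1/4})$ for $\ell\in A$.

\paragraph{Case $2k=d+1$, $d\ge5$.} At $t=1$, modes in $A$ have $b=(d-1)/2\ge2$. The others have $b\ge1$. Since $k\ge3$, they satisfy $\Delta^1_\ell=o_P(\sqrt N)$ by Lemma~\ref{lem:step}(a). All levels equal $1$ at time $2$.

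\paragraph{Case $d=3$, $A=\{1,2\}$.} Lemma~\ref{lem:step}(d) gives $\alpha_3^1=O_P(N^{-1/2})$. Part (c) then gives $\Delta_\ell^1=O_P(N^{1/4})$ for all $\ell$, and $X_3^\top\Delta_3^1=O_P(1)$. Also $\pi_3^1=O_P(N^{-1/2})$. By cases (2) and (3), the levels at time $2$ are $(1,1,0)$.

The quantities $\theta_3^1$, $\eps_3^2$ and $\alpha^2_3$ are now $O_P(N^{-1/4})$. So are $\alpha_1^2$ and $\alpha_2^2$, by Lemma~\ref{lem:step}(d). Part (c) gives $\Delta_1^2,\Delta_2^2=O_P(N^{1/4})$. By cases (1) and (2), the levels at time $3$ are $(1,1,1)$.

\paragraph{The example of Remark~\ref{rem:one}.} There, (iii) shows that $S_\ell^0$ is within $O_P(N^{1/4})$ of a matrix of rank one. By Lemma~\ref{lem:step}(b), the same holds for $X_\ell^\top M_\ell^0$, and all singular values of $M^0_\ell$ are at least $c\sqrt N$. Hence $s_2(Z_\ell^1)=o_P(1)$.

\subsection{The Asymptotic Error}\label{app:error}

We return to the true model, on the event $\inj W\le C\sqrt N$. Let $\delta_t=\max_\ell\nrm{(I-X_\ell X_\ell^\top)U_\ell^t}$, and suppose $\delta_s=o_P(1)$. Whenever $\delta_t\le1/2$, we have $s_{r_\ell}(M_\ell^t)\ge c\beta$. The identity
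\[
(I-X_\ell X_\ell^\top)U_\ell^{t+1}=(I-X_\ell X_\ell^\top)\Xi_\ell V\Sigma^{-1}
\]
then gives $\delta_{t+1}\le C\sqrt N/\beta$. Thus $\sup_{t\ge s}\delta_t=o_P(1)$.

Choose bases with $U_j^t=X_j+o_P(1)$. Uniformly over $t\ge s$, we get $\Xi_\ell=F_\ell+o_P(\sqrt N)$ and $\Sigma^2=\beta^2(\Diag(\rho_q^{(\ell)})+o_P(1))$. By Theorem~\ref{thm:init}(i), the squared Frobenius norm of the displayed matrix is $(1+o_P(1))\,n_\ell\Tr\Sigma^{-2}$. Since $\beta^2=N\sigma_N$, this is \eqref{eq:error}.\qed

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}

\subsection{Reduction to Examples}

Let $\mathcal D$ be the set of cores for which every $H^{(\ell)}H^{(\ell)\top}$ has simple eigenvalues. Its complement is an algebraic set of codimension at least two. Hence $\mathcal D$ is open, dense and connected, and the eigenprojectors are real analytic on it.

Fix $J$. For $\ell\in J$, let $\Theta^0_\ell$ project on a prescribed number of leading eigenvectors, one unless stated otherwise. For $\ell\notin J$, let $\Theta^0_\ell=I$. Set $\Theta_\ell^{t+1}=H^{(\ell)}\Theta^t_{-\ell}H^{(\ell)\top}$. The ranges of these matrices follow the recursion \eqref{eq:V}, which is monotone in its initial condition.

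The functions $\Tr\Theta_\ell^t$ and $\det\Theta_\ell^t$ are analytic on $\mathcal D$. Each is therefore nonzero almost everywhere if it is nonzero at one core. By continuity, that core needs only the spectral gaps which define $\Theta^0$. The core $e_1\otimes\dots\otimes e_1$ proves (a).

\paragraph{Equal ranks.} Index each mode by $\mathbb Z/r\mathbb Z$. Take positive entries on $\{\sum_\ell i_\ell=0\}$ and zero entries elsewhere, with $\cH_{0\dots0}$ much larger than the others. Each $H^{(\ell)}H^{(\ell)\top}$ is diagonal, with leading index $0$. On coordinate subspaces with index sets $I_j$, the recursion is $I_\ell\leftarrow-\sum_{j\ne\ell}I_j$.

If $(d,k)\ne(3,3)$, then $J\ne[d]$. One initial set is the whole group, so all are after two steps. This proves (b) in that case.

Suppose $d=k=3$ and some mode, say the first, has two ratios above $1$. Make $\cH_{1,-1,0}$ much larger than all the entries other than $\cH_{000}$, and start from $(\{0,1\},\{0\},\{0\})$. The sets remain cyclic intervals. Their lengths follow $l_\ell\leftarrow\min(r,l_i+l_j-1)$ from $(2,1,1)$, and so reach $r$. The remaining case of (b) is treated in Appendix~\ref{app:last}.

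\paragraph{Unequal ranks.} Index mode $\ell$ by the integers of $[-\bar a_\ell,\bar b_\ell]$, where $\bar a_\ell=\lfloor(r_\ell-1)/2\rfloor$ and $\bar b_\ell=\lfloor r_\ell/2\rfloor$. Use the same construction with sums in $\mathbb Z$. On intervals $[-a_\ell,b_\ell]$ containing $0$, the recursion is
\[
a_\ell\leftarrow\min\Big(\bar a_\ell,\sum_{j\ne\ell}b_j\Big),\qquad b_\ell\leftarrow\min\Big(\bar b_\ell,\sum_{j\ne\ell}a_j\Big).
\]
Since $J\neq[d]$ and $r_\ell\ge3$, all the intervals contain $[-1,1]$ after two steps. Started from $[-1,1]$ in every mode, the recursion increases to a fixed point.

Suppose $a_\ell<\bar a_\ell$ at this fixed point. Then $a_\ell=\sum_{j\ne\ell}b_j$, and the hypothesis on the ranks forces $b_j<\bar b_j$ for some $j\ne\ell$. Hence $b_j=\sum_{i\ne j}a_i>a_\ell>b_j$, a contradiction. The same argument applies to $b_\ell$. The fixed point is therefore full, which proves (c).

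\subsection{Order Three with One Isolated Singular Value per Mode}\label{app:last}

Let $d=3$, $r_\ell=r\ge2$ and $\rho^{(\ell)}_1>1>\rho_2^{(\ell)}$ for all $\ell$. The subspaces $\cV^t_\ell$ are at most one-dimensional, so a further argument is needed.

Put $x_\ell=H^{(\ell)}(e_1\otimes e_1)$. Assume that $\cH_{111}\ne0$, and that contracting $\cH$ along any one mode $\ell$ with $e_1$ or with $x_\ell$ gives an invertible matrix. The cyclic example satisfies these conditions, so almost every core does, by analyticity. We show that each $U_\ell^2$ carries $\R^r$ at level $1$. Lemma~\ref{lem:carry}(1) and Appendix~\ref{app:error} then conclude.

We work in the setting of Appendix~\ref{app:success}. HOOI depends only on spans, so we may write $U_\ell^0=[u_\ell,w_\ell]$, where the $r-1$ columns of $w_\ell$ are orthogonal to $X_\ell e_1$. By (ii)--(iv), along a subsequence,
\[
X_\ell^\top u_\ell\to a_\ell e_1,\qquad\sqrt NX_\ell^\top w_\ell\to\Omega_\ell,
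\]
where $a_\ell\ne0$ and $\Omega_\ell$ maps $\R^{r-1}$ onto $e_1^\perp$.

\paragraph{First iteration.} Omit $\ell$. Index the columns of $M^0$ by $[r]^2$ and write $M^0=[y,M']$, where $y$ is column $(1,1)$. On $S$, $\Gamma$ and $\Delta$, a prime likewise denotes the other $r^2-1$ columns. Then $|y|\asymp\beta$, and $\hat y=y/|y|=\pm Xx/|x|+o_P(1)$.

Every other column involves some $w_j$. Hence $N^{-1/4}S'$ converges, and $\Delta'=O_P(1)$ by \eqref{eq:Delta} and (v). As in the derivation of \eqref{eq:goe},
\[
M'^\top M'=\Gamma'^\top\Gamma'+S'^\top S'+o_P(\sqrt N).
\]
By Lemma~\ref{lem:step}(b), the vector $h=M'^\top\hat y$ equals $S'^\top X^\top\hat y+O_P(1)$. Let $M''=M'-\hat yh^\top$, and let $Q$ project on $x^\perp$ in $\R^r$. Then
\[
X^\top M''=QS'+o_P(N^{1/4}),\qquad M''^\top M''=\Gamma'^\top\Gamma'+S'^\top QS'+o_P(\sqrt N).
\]
So $(M''^\top M''-nI)/\sqrt n$ converges in law to a GOE matrix plus a constant matrix. The three limits are independent, because the parts of the $\Gamma_\ell$ orthogonal to $\cK_\ell^0$ are independent. Let $C_\ell$ be a uniformly chosen orthonormal basis of the leading $(r-1)$-dimensional right singular space of $M''_\ell$. Then $(C_1,C_2,C_3)$ has a limit law which is absolutely continuous on the product of the Stiefel manifolds.

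In the decomposition $\Span\hat y\oplus\hat y^\perp$, the matrix $M^0M^{0\top}$ has corner entry $|y|^2+|h|^2\asymp N^{3/2}$. Its off-diagonal block is $M''h=O_P(N^{3/4})$, and its remaining block is $M''M''^\top=O_P(N)$. A rotation of size $O_P(N^{-3/4})$ makes it block diagonal and changes the last block by $O_P(1)$. The relevant spectral gap of that block is of order $\sqrt N$. By the Davis--Kahan theorem, $\Span U^1$ is within $O_P(N^{-1/2})$ of $\Span[\hat y,M''C]$. We can thus write $U_\ell^1=[u_\ell',w_\ell']$ with
\begin{equation}\label{eq:first}
u_\ell'=\frac{X_\ell x_\ell}{|x_\ell|}+o_P(1),\qquad w'_\ell=\frac{\Gamma_\ell'C_\ell}{\sqrt{n_\ell}}+o_P(1),\qquad X_\ell^\top w_\ell'=\frac{Q_\ell S_\ell'C_\ell}{\sqrt{n_\ell}}+o_P(N^{-1/4}).
\end{equation}

Let $C_\ell^{\bullet1}$ and $C_\ell^{1\bullet}$ be the square blocks of $C_\ell$ with rows $(q,1)$ and $(1,q)$, for $q\ge2$. There remain $(r-1)^2\ge r-1$ other rows, so these blocks have a joint Lebesgue density in the limit.

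\paragraph{Second iteration.} By symmetry, consider mode $1$. The column $(u_2',u_3')$ of $M^1_1$ has norm of order $\beta$. Its asymptotic direction is $X_1z$, where $z=\cH(\cdot,x_2,x_3)\ne0$. The other columns are $O_P(\sqrt N)$. The first left singular vector is therefore asymptotic to $X_1z/|z|$. The next ones are asymptotically those of the other columns projected orthogonally to $X_1z$. We divide these projected columns by $\sqrt N$ and identify their three parts up to $o_P(1)$.

The Gaussian part has Gram matrix $(n_1/N)I$ and is orthogonal to $\cK_1^0$. The signal and correction parts vanish on the columns $(w_2',w_3')$.

On the columns $(u_2',w_3')$, we have $\Pi_3w_3'=o_P(1)$. The only surviving term of \eqref{eq:Delta} is thus $\Pi_1W^{(1)}(\Pi_2u_2'\otimes w_3')$. By \eqref{eq:memory} at time $0$ and \eqref{eq:first}, the correction part is a constant times $w_1C_3^{\bullet1}$. This constant is a nonzero multiple of $a_2\ip{e_1}{x_2}=a_2\cH_{111}\neq0$. The signal part is, up to a nonzero constant, $X_1$ times the projection on $z^\perp$ of
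\[
\cH\Big(\cdot,\ x_2,\ Q_3\big[a_1\cH(e_1,\Omega_2C_3^{1\bullet},\cdot)+a_2\cH(\Omega_1C_3^{\bullet1},e_1,\cdot)\big]\Big),
\]
read column by column. For fixed $C_3^{\bullet1}$, this is an invertible affine function of $C_3^{1\bullet}$. Indeed, $\cH(e_1,\cdot,\cdot)$ and $\cH(\cdot,x_2,\cdot)$ induce isomorphisms
\[
\R^r/\R e_1\to\R^r/\R x_3\to\R^r/\R z.
\]
The columns $(w_2',u_3')$ are described in the same way by $C_2$.

Stack the $r-1$ signal coordinates and the $r-1$ coordinates along $w_1$ of these $2(r-1)$ columns. This gives a square matrix $B$, which is the image of the four blocks of $C_2$ and $C_3$ under an invertible linear map. It therefore has a density in the limit. Almost surely, its singular values are distinct and positive, and its leading $(r-1)$-dimensional left singular space projects isomorphically on the signal coordinates.

The three parts are asymptotically orthogonal. The limiting Gram matrix of the projected columns is thus a multiple of the identity plus $B^\top B$, padded with zeros. Its $r-1$ leading eigenvectors are those of $B^\top B$. Together with the direction $z$, this shows that the least singular value of $Z_1^2$ has an almost surely positive limit in law. Hence $(Z_1^2)^{-1}=O_P(1)$, as required.\qed

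\end{document}
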